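# Distribution-free inference for the derivatives of a log-density in scale-space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct local likelihood confidence intervals for the $p$th derivative of a univariate log-density, for every $p\ge1$. They concern the unsmoothed log-density and hold simultaneously over all windows spanned by the data, for every density and sample size. The main tool is a comparison theorem: among densities with a one-sided bound on this derivative, the log-polynomial ones are least favorable, sample by sample. On intervals where the log-density has bounded oscillation, we determine the minimax detection boundary up to an additive constant and show that our intervals attain it. For $p=2$ and a given coordinate axis, the method also locates failures of log-concavity in any dimension.

*Keywords:* Local likelihood; Log-concavity; Multiscale inference; Order statistics; Scale-space

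## 1. Introduction

Several exploratory questions about a density $f$ concern the derivatives of $g=\log f$. The sign of $g'$ describes the modes. A positive $g''$ contradicts log-concavity, and can reveal a mixture whose components have no separate modes (Walther, 2002). A nonzero $g'''$ marks a departure from the normal shape. All these derivatives can be estimated by local likelihood (Loader, 1996; Hjort and Jones, 1996).

SiZer (Chaudhuri and Marron, 1999, 2000) displays the significance of an estimated derivative across locations and scales. Huh and Park (2015) combined it with local likelihood to explore a log-density. Their intervals target a smoothed function and have approximate level. Their theory, stated for derivatives of any order, treats a fixed compact range of bandwidths and locations where $f$ is bounded away from zero. This leaves open what a significant pixel proves about $g$ itself, and how weak a feature can be found.

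For the sign of the first derivative, Dümbgen and Walther (2008) answered both questions. They compared local order statistics, pathwise, with those of a uniform sample, and obtained finite sample levels and a sharp detection constant. Related work includes multiscale tests in white noise (Dümbgen and Spokoiny, 2001) and asymptotic confidence statements for linear operators applied to $f$ (Schmidt-Hieber et al., 2013). Tests of log-concavity have been based on resampling (Walther, 2002; Cule et al., 2010; Chen and Samworth, 2013) and on spacings (Chan et al., 2022). Dunn et al. (2021) and Gangrade et al. (2023) gave global tests with finite sample level. To our knowledge, no pathwise comparison or sharp detection theory is available for $g^{(p)}$ with $p\ge2$. The obstacle is that the boundary of the null hypothesis is then a noncompact family of densities, whose parameter changes from window to window.

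Our aim is to supply this theory for every order. There are three main results.

1. Suppose that $g^{(p)}\le c$ on a window. Then the data in the window are dominated, in the $p$-convex order, by data generated from the same uniform variables and a log-polynomial density (Theorem 1).
2. Consequently, local likelihood ratios give simultaneous confidence intervals for $g^{(p)}$ whose level requires no assumption on $f$ (Theorem 2).
3. Consider an interval of probability $\delta$ on which $g$ has bounded oscillation, and a feature whose population log-likelihood ratio is $\mu^2/2$. The feature is detected when $\mu-\sqrt{2\log(1/\delta)}$ is large and positive. When this difference is large and negative, no valid procedure has nontrivial minimax power (Theorems 3 and 4).

The third result ranges from $\delta$ of order one down to $\delta$ of order $(\log n)/n$. The lower bound of Dümbgen and Walther (2008) for $p=1$ requires $\delta\ge(\log n)^2/n$. Theorem 5 treats log-concavity in $\mathbb R^d$. We use the uniform kernel throughout, and the paper contains no simulation study.

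Section 2 defines the intervals. Section 3 proves their validity and optimality. The Appendix proves a tail bound for the critical values.

## 2. SiZer for the derivatives of a log-density

Section 2.1 introduces the local statistic, Section 2.2 calibrates it, and Section 2.3 describes the multivariate version.

### 2.1. Local likelihood ratio

Let $X_1,\dots,X_n$ be independent with density $f$ and distribution $F$ on $\mathbb R$, and fix $p\ge1$. We do not assume differentiability. We say that **$g^{(p)}\le c$ on an interval** if $f>0$ there and all divided differences at distinct points of the interval satisfy $p!\,g[x_0,\dots,x_p]\le c$. The statement $g^{(p)}\ge c$ is defined likewise. For smooth $g$ these have their usual meaning.

A *window* is an interval $W=(X_{(j)},X_{(k)})$ containing $N=k-j-1\ge p$ observations. Rescale $W$ to $(0,1)$. Let $z=(z_1,\dots,z_N)$ be the rescaled ordered observations, and let $f_W$ be the rescaled conditional density. Thus $z$ belongs to
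$$\mathcal S_N=\{z:0<z_1<\dots<z_N<1\}.$$
The local likelihood of a polynomial $P$ of degree $p$ is $\sum_{X_i\in W}P(X_i)-n\int_We^P$. After maximizing over the intercept, this is, up to a constant, the log-likelihood of $z$ in the family
$$q_\theta(x)\propto\exp(\theta_1x+\dots+\theta_px^p),\qquad 0<x<1,\quad\theta\in\mathbb R^p.$$
Let $G_\theta$ be the distribution function of $q_\theta$, and let $m(\theta)$ be its vector of moments of orders $1,\dots,p$.

We use standard facts on exponential families (Barndorff-Nielsen, 1978). The map $\theta\mapsto m(\theta)$ is a smooth diffeomorphism onto $\mathcal M$, the interior of the convex hull of $\{(x,\dots,x^p):0\le x\le1\}$. Write $m=(a,m_p)$, and call $a$ the *lower moments*; this vector is empty if $p=1$. For each such $a$ and each $\tau\in\mathbb R$, exactly one parameter $\theta(a,\tau)$ has lower moments $a$ and last coordinate $\tau$. It depends smoothly on $(a,\tau)$, and
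$$v(a,\tau):=\frac{\partial}{\partial\tau}m_p(\theta(a,\tau))>0.$$
Indeed, $v(a,\tau)$ is the residual variance of $x^p$ after regression on $1,\dots,x^{p-1}$ under $q_{\theta(a,\tau)}$.

The moments of any density on $(0,1)$ lie in $\mathcal M$. So do the sample moments of $z$, because a nonzero nonnegative polynomial of degree at most $p$ cannot have $N\ge p$ interior zeros. Let $a(z)$ denote the lower sample moments. The maximum likelihood estimate under $\theta_p=\tau$ is $\theta(a(z),\tau)$. The unrestricted estimate is $\theta(a(z),\hat\tau(z))$, where $\hat\tau(z)$ matches the $p$th sample moment.

Differentiating in $s$ gives the Kullback–Leibler divergence
$$\mathrm{KL}\big(q_{\theta(a,s)}\,\|\,q_{\theta(a,\tau)}\big)=\int_\tau^s(t-\tau)v(a,t)\,dt.\tag{2.1}$$
The signed square root of twice this quantity is
$$D(a,s,\tau)=(s-\tau)\Big\{2\int_0^1r\,v\big(a,\tau+r(s-\tau)\big)\,dr\Big\}^{1/2}.\tag{2.2}$$
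The second factor is smooth and positive, and $D$ increases with $s$ by (2.1). The signed root likelihood ratio for $\theta_p=\tau$ is
$$T(z,\tau)=\sqrt N\,D\big(a(z),\hat\tau(z),\tau\big).$$
For fixed lower moments, it increases with $\sum_iz_i^p$.

### 2.2. Proposed confidence intervals

Let $b(z,\tau)$ be the smallest positive integer not less than $\|\theta(a(z),\tau)\|$. For $u\in\mathcal S_N$, put $y_\theta(u)=(G_\theta^{-1}(u_1),\dots,G_\theta^{-1}(u_N))$ and
$$T_b^*(u)=\sup\big\{|T(y_\theta(u),\theta_p)|:\ \theta\in\mathbb R^p,\ b(y_\theta(u),\theta_p)\le b\big\},\tag{2.3}$$
with value zero if the set is empty. Let $U$ be the order statistics of $N$ independent uniform variables, and define
$$\kappa_{N,b}(\gamma)=\inf\{t\ge0:\Pr(T_b^*(U)>t)\le\gamma\}\in[0,\infty].$$
These quantiles do not depend on $f$.

Next we distribute the level over the windows. Let $s$ be the largest power of two dividing both $j$ and $k$, let $r=(k-j)/s$, and put
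$$w_W=w_n(j,k)=\frac{s}{3nr^2\{1+\log_2(n/s)\}^2}.\tag{2.4}$$
For each $s$ and $r$ there are at most $n/s$ pairs $(j,k)$. Hence the weights sum to at most $(\pi^2/6)^2/3<1$. Dyadic approximating sets and scale-dependent weights are used in the same spirit by Rivera and Walther (2013) and Walther and Perry (2022).

Fix $\alpha\in(0,1)$. For $c\in\mathbb R$, put $\tau_W(c)=c|W|^p/p!$ and
$$\kappa_W(c)=\kappa_{N,b}\Big(\frac{\alpha w_W}{b(b+1)}\Big),\qquad\text{where } b=b(z,\tau_W(c)).$$
The confidence interval attached to $W$ is $[L_W,R_W]$, where
$$L_W=\sup\{c:T(z,\tau_W(c))>\kappa_W(c)\},\qquad R_W=\inf\{c:T(z,\tau_W(c))<-\kappa_W(c)\}.\tag{2.5}$$
Empty sets give $-\infty$ and $+\infty$, respectively. The interval always contains the local likelihood estimate $p!\,\hat\tau(z)/|W|^p$.

To draw a map, place each window at its midpoint and the logarithm of its length. Following the SiZer convention, call it black if $L_W>0$, white if $R_W<0$, and gray otherwise.

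### 2.3. Multivariate data

For observations in $\mathbb R^d$, take $p=2$ and form boxes from nested order statistics, as in Walther (2010). Start with $n_0=n$ points. At step $l=1,\dots,d$, order the remaining $n_{l-1}$ points by their $l$th coordinate, choose ranks $j_l<k_l$, and retain the $n_l=k_l-j_l-1$ points strictly between them.

This produces a box $W$ with $N=n_d$ points. Its weight is $\prod_lw_{n_{l-1}}(j_l,k_l)$, and these weights again sum to at most one. If $N\ge2$, we compute (2.5) from the last coordinates of the $N$ points. Now $|W|$ is the length of the last side, and $f_W$ is the rescaled density of the last coordinate, conditional on $W$.

## 3. Finite sample results

We first prove the comparison theorem and deduce the confidence level. We then study power.

Two lemmas precede the main results. A function *alternates* at $x_1<\dots<x_k$ if its values there are nonzero with alternating signs. The first lemma is the classical sign change argument (Karlin and Studden, 1966).

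**Lemma 1.** *Let $\Delta$ be integrable on $(0,1)$, not almost everywhere zero, and orthogonal to all polynomials of degree less than $r$. Then $\Delta$ alternates at some $r+1$ points. If no such sequence ends with a negative value, then $\int\psi\Delta\ge0$ for every $\psi\in C^r[0,1]$ with $\psi^{(r)}\ge0$.*

**Proof.** Suppose that the longest alternating sequence has finite length $k+1$. Then there are $t_1\le\dots\le t_k$ such that $\Delta(x)\prod_j(x-t_j)$ has, wherever it is nonzero, the sign of the last value. Its integral is nonzero, so $k\ge r$. This proves the first assertion.

An alternating sequence of length $r+2$ contains sequences of length $r+1$ ending with either sign. The additional hypothesis therefore gives $k=r$ and $\Delta(x)\prod_j(x-t_j)\ge0$. Subtracting from $\psi$ its Hermite interpolant at $t_1,\dots,t_r$ yields
$$\int\psi\Delta=\int\psi[t_1,\dots,t_r,x]\,\Delta(x)\prod_j(x-t_j)\,dx\ge0.\qquad\blacksquare$$

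For $z,y\in[0,1]^N$, put $\Delta_{z,y}(x)=\#\{i:z_i\le x\}-\#\{i:y_i\le x\}$. Then
$$\sum_i\varphi(y_i)-\sum_i\varphi(z_i)=\int_0^1\varphi'\,\Delta_{z,y},\qquad\varphi\in C^1[0,1].\tag{3.1}$$
If $a(z)=a(y)$, it follows that $\Delta_{z,y}$ is orthogonal to all polynomials of degree less than $p-1$.

The next lemma shows that the nuisance parameter can always be chosen to reproduce the observed lower moments, whatever the uniform variables are. Adjusting a parameter in this way is familiar from conditional Monte Carlo (Engen and Lillegård, 1997; Lindqvist and Taraldsen, 2005). Here we need a solution to exist without exception.

**Lemma 2.** *Let $N\ge p$, $u,z\in\mathcal S_N$ and $\tau\in\mathbb R$. There is exactly one $\theta\in\mathbb R^p$ with $\theta_p=\tau$ and $a(y_\theta(u))=a(z)$.*

**Proof.** Assume $p\ge2$, since the case $p=1$ is trivial. The continuous map
$$\Psi(\vartheta)=a\big(y_{(\vartheta,\tau)}(u)\big),\qquad\vartheta\in\mathbb R^{p-1},$$
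takes values in the connected set $a(\mathcal S_N)\subset\mathbb R^{p-1}$.

First, we show that $\Psi$ is injective. Let $\theta\ne\theta'$ both have last coordinate $\tau$. Then $\log(q_\theta/q_{\theta'})$ has at most $p-1$ zeros. By Rolle's theorem, $G_\theta-G_{\theta'}$ has at most $p-2$ zeros in $(0,1)$. Suppose that $y_\theta(u)$ and $y_{\theta'}(u)$ have equal lower moments. If the two vectors coincide, $G_\theta-G_{\theta'}$ has at least $N$ zeros. Otherwise, by Lemma 1, the function
$$\#\{i:u_i\le G_\theta(x)\}-\#\{i:u_i\le G_{\theta'}(x)\}$$
alternates at $p$ points. Then so does $G_\theta-G_{\theta'}$, which therefore has at least $p-1$ zeros. Both cases are impossible. By invariance of domain, the image of $\Psi$ is open.

Second, we show that the image is closed in $a(\mathcal S_N)$. Suppose that $\Psi(\vartheta_k)\to a(z)$ with $z\in\mathcal S_N$. It suffices to exclude $\|\vartheta_k\|\to\infty$. In that case, along a subsequence, $y_{(\vartheta_k,\tau)}(u)\to y\in[0,1]^N$, and $\sum_j\vartheta_{kj}x^j/\|\vartheta_k\|$ converges to a nonconstant polynomial $P$. The polynomial $H=\max_{[0,1]}P-P$ is nonzero, nonnegative on $[0,1]$, and of degree at most $p-1$. It has the following property.

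$(*)$ Every closed subinterval of $[0,1]$ containing two entries of the list $0,y_1,\dots,y_N,1$ contains a zero of $H$.

Indeed, suppose that $H$ had no zero on such an interval. The $q_{(\vartheta_k,\tau)}$-probability of a small neighborhood would then tend to zero. But for large $k$ this probability is at least the smallest gap in $0,u_1,\dots,u_N,1$.

If $y=z$, each of the $N+1$ closed intervals between consecutive entries contains a zero of $H$. An interior zero lies in at most two of them and has multiplicity at least two. An endpoint lies in only one. Thus $H$ has at least $N+1$ zeros counted with multiplicity, which is impossible.

If $y\ne z$, then $\Delta=\Delta_{z,y}$ alternates at points $x_1<\dots<x_p$, because $a(y)=a(z)$. Since $\Delta$ is a right-continuous step function, we may choose these points so that $H(x_i)\ne0$. Now use $(*)$ and the fact that $\Delta$ is integer valued.

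- If $\Delta(x_i)>0>\Delta(x_{i+1})$, then $[x_i,x_{i+1}]$ contains two entries of $y$. It therefore contains a zero of $H$ of multiplicity at least two.
- If $\Delta(x_1)<0$, then $[0,x_1]$ contains an entry of $y$, and hence a zero of $H$.
- If $\Delta(x_p)>0$, the same holds for $[x_p,1]$.

These intervals are disjoint, and each $x_i$ is an endpoint of exactly one of them. Thus $H$ has at least $p$ zeros counted with multiplicity, again a contradiction.

The image of $\Psi$ is therefore nonempty, open and closed in a connected set. So it is all of $a(\mathcal S_N)$. ∎

**Theorem 1.** *Let $f=e^g$ be a density on $(0,1)$ with distribution function $F$, and suppose that $g^{(p)}\le p!\,\tau$.*

(i) *Let $N\ge p$, $u\in\mathcal S_N$ and $z_i=F^{-1}(u_i)$. Let $y=y_\theta(u)$, with $\theta$ from Lemma 2. Then*
$$\sum_i\varphi(z_i)\le\sum_i\varphi(y_i)\qquad\text{for every }\varphi\in C^p[0,1]\text{ with }\varphi^{(p)}\ge0.$$
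*In particular, $b(z,\tau)=b(y,\tau)$ and $T(z,\tau)\le T(y,\tau)$.*

(ii) *If $q_{\theta'}$ has the same first $p$ moments as $f$, then $\theta'_p\le\tau$.*

*If instead $g^{(p)}\ge p!\,\tau$, the inequalities in both conclusions are reversed.*

**Proof.** Consider any $\theta$ with $\theta_p=\tau$. The $p$th divided differences of $g-\log q_\theta$ are nonpositive. On the other hand, a function that alternates at $p+1$ points and ends with a positive value has a positive divided difference at those points. Therefore
$$f-q_\theta\text{ cannot alternate at }p+1\text{ points ending with a positive value.}\tag{3.2}$$

(i) We may assume $z\ne y$. We have
$$\Delta_{z,y}(x)=\#\{i:u_i\le F(x)\}-\#\{i:u_i\le G_\theta(x)\}.$$
Suppose that this function alternates at $p$ points, ending with a negative value. Then so does $F-G_\theta$, which also vanishes at $0$ and $1$. Its increments over the resulting $p+1$ intervals alternate in sign, and the last is positive. This contradicts (3.2). The inequality now follows from (3.1) and Lemma 1, with $r=p-1$ and $\psi=\varphi'$. For the last assertion, take $\varphi(x)=x^p$ and recall that $a(z)=a(y)$.

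(ii) Let $a$ be the lower moments of $f$, and let $\Delta=q_{\theta(a,\tau)}-f$. By (3.2) and Lemma 1 with $r=p$, we have $\int x^p\Delta\ge0$. Since $v>0$, this gives $\theta'_p\le\tau$.

For the reversed statements, apply the same arguments to the negatives of these differences. ∎

Thus, for each fixed $u$, the supremum of $T$ over the whole nonparametric hypothesis equals its supremum over a $(p-1)$-dimensional family. For $p=1$ and $\tau=0$, that family consists of the uniform density, and we recover Proposition 2.1 of Dümbgen and Walther (2008).

**Theorem 2.** *For every $p$, every $n$ and every density $f$ on $\mathbb R$, the following holds with probability at least $1-\alpha$. For all windows $W$ and all $c\in\mathbb R$,*
$$g^{(p)}\le c\text{ on }W\ \Longrightarrow\ L_W\le c,\qquad\quad g^{(p)}\ge c\text{ on }W\ \Longrightarrow\ R_W\ge c.$$
*On this event, whenever $g\in C^p(\overline W)$, there is $\xi\in\overline W$ with $g^{(p)}(\xi)\in[L_W,R_W]$.*

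**Proof.** For $W=(X_{(j)},X_{(k)})$, let $u_W$ have entries
$$\frac{F(X_{(j+i)})-F(X_{(j)})}{F(X_{(k)})-F(X_{(j)})},\qquad i=1,\dots,N.$$
This vector is distributed as $N$ uniform order statistics. Since $\sum_b1/\{b(b+1)\}=1$, with probability at least $1-\alpha$,
$$T_b^*(u_W)\le\kappa_{N,b}\Big(\frac{\alpha w_W}{b(b+1)}\Big)\qquad\text{for all }W\text{ and }b.\tag{3.3}$$
Suppose that (3.3) holds and $g^{(p)}\le c$ on $W$. For any $c_1\ge c$, apply Theorem 1(i) to $f_W$ and $u_W$ with $\tau=\tau_W(c_1)$. With $b=b(z,\tau)$, we obtain
$$T(z,\tau)\le T(y,\tau)\le T_b^*(u_W)\le\kappa_W(c_1).$$
Hence $L_W\le c$. The second implication is proved in the same way. The last assertion follows from the intermediate value theorem. ∎

Statements from different scales may therefore be combined freely. Replacing $\alpha$ by $\alpha/\{p(p+1)\}$ makes them simultaneous over all orders. The case $p=1$ also gives a finite sample confidence band for the score of a positive, differentiable log-concave density:
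$$\sup_{W\subset(x,\infty)}L_W\le g'(x)\le\inf_{W\subset(-\infty,x)}R_W\qquad\text{for all }x.$$

We turn to power. The next lemma shows that the supremum over $\theta$ in (2.3) adds only a constant to the normal critical value. It is proved in the Appendix.

**Lemma 3.** *For all $p$, $b$ and $A>0$ there is $C_1$ with the following property. If $N\ge p$, $\gamma\in(0,1)$ and $\sqrt{2\log(1/\gamma)}+C_1\le A\sqrt N$, then*
$$\kappa_{N,b}(\gamma)\le\sqrt{2\log(1/\gamma)}+C_1.$$

We also need to approximate a fixed interval by a window of large weight.

**Lemma 4.** *For all $A,\gamma>0$ there is $C$ with the following property. Let $I$ be an interval with $F(I)=\delta$, and let $\rho\ge C$ satisfy $\log(1/\delta)\le\rho^2\le An\delta$. Using only the numbers of observations to the left of $I$ and in $I$, one can select ranks $j<k$ such that, with probability at least $1-\gamma$,*
$$W\subset I,\qquad N\ge(1-C/\rho)n\delta,\qquad F(W)\ge(1-C/\rho)\delta,\qquad w_W\ge\delta\rho^{-8}.$$
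*Given these two counts and $W$, the observations in $W$ are an independent sample from $F$ conditioned on $W$.*

**Proof.** Let $M$ be the number of observations in $I$. By Chebyshev's inequality, with probability at least $1-\gamma/2$ we have $M\ge(1-C'/\rho)n\delta$, where $C'$ depends on $A$ and $\gamma$. For large $\rho$, this gives $M\ge n\delta/2\ge\rho$.

Choose a power of two $s\in(M/(2\rho),M/\rho]$. Among the ranks of the observations in $I$, let $j$ and $k$ be the smallest and largest multiples of $s$. Then $N\ge M-2s\ge(1-2/\rho)M$.

Given the counts, the observations in $I$ are an independent sample from $F$ conditioned on $I$. This proves the last assertion. It also shows that $1-F(W)/\delta$ has conditional mean at most $2s/(M+1)\le2/\rho$, so Markov's inequality gives the bound on $F(W)$. Finally, $(k-j)/s\le2\rho$, and (2.4) gives
$$w_W\ge\frac{\delta}{48\rho^3\{1+\log_2(4\rho/\delta)\}^2}\ge\delta\rho^{-8}$$
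for large $\rho$. ∎

Let $I$ be an open interval of finite length $h$ and probability $\delta$. Let $a$ be the lower moments of the rescaled conditional density on $I$. For $c<c'$, put $\tau=ch^p/p!$ and $\tau'=c'h^p/p!$. We use two assumptions.

(A.1) $g^{(p)}\ge c'$ on $I$.

(A.2) $\sup_Ig-\inf_Ig\le B$ and $|\tau|,|\tau'|\le B$.

Assumption (A.1) describes the feature to be found, and $c=0$ corresponds to finding its sign. Assumption (A.2) bounds ratios of values of $f$ within $I$. It places no lower bound on $f$, so $I$ may lie far in a tail. Nothing is assumed outside $I$. The strength of the feature is
$$\mu=\sqrt{n\delta}\,D(a,\tau',\tau)=\big\{2n\delta\,\mathrm{KL}(q_{\theta(a,\tau')}\|q_{\theta(a,\tau)})\big\}^{1/2}.\tag{3.4}$$

**Theorem 3.** *For every $\gamma>0$ there is $K=K(p,B,\alpha,\gamma)$ with the following property. Suppose that* (A.1) *and* (A.2) *hold and*
$$\mu\ge\sqrt{2\log(1/\delta)}+K.$$
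*Then, with probability at least $1-\gamma$, some window $W\subset I$ has $L_W>c$.*

**Proof.** Constants denoted by $C$ depend only on $p,B,\alpha,\gamma$, and $K$ is taken large compared with them. Put $x=\sqrt{2\log(1/\delta)}$ and $\rho=x+K$.

The moments of densities on $(0,1)$ with values in $[e^{-B},e^B]$ lie in a fixed compact convex subset of $\mathcal M$. By (A.2), this applies to the conditional densities on $I$ and on all its subintervals. In particular, $\rho\le\mu\le C\sqrt{n\delta}$. Select $W$ by Lemma 4 with error probability $\gamma/2$, and work on the event in that lemma.

First, we bound the statistic from below. Let $a_W$ be the lower moments of $f_W$, and let $\theta(a_W,s_W)$ match all its first $p$ moments. By (A.2) and Lemma 4,
$$|W|\ge(1-C/\rho)h,\qquad\|a_W-a\|\le C/\rho.$$
Theorem 1(ii) and (A.1) give $s_W\ge\tau_W(c')$. The function $D$ increases in its second argument. The second factor in (2.2) is Lipschitz and bounded away from zero on compact sets. Hence
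$$D\big(a_W,s_W,\tau_W(c)\big)\ge D\big(a_W,\tau_W(c'),\tau_W(c)\big)\ge(1-C/\rho)D(a,\tau',\tau).$$
With conditional probability at least $1-\gamma/2$, the sample moments are within $C/\sqrt N$ of those of $f_W$. Since $N\ge K^2/C$, they then lie in a fixed compact convex subset of $\mathcal M$. Smoothness gives
$$T(z,\tau_W(c))\ge(1-C/\rho)\mu-C\ge\rho-C.\tag{3.5}$$
It also gives a constant $b_0$ such that $b(z,t)\le b_0$ whenever $|t|\le B+1$.

Second, we bound the critical value. For $b\le b_0$ and large $K$,
$$2\log\frac{b(b+1)}{\alpha w_W}\le x^2+C\log\rho\le x^2+\frac{K\rho}4\le\Big(x+\frac K2\Big)^2.$$
Since $\rho\le C\sqrt N$, Lemma 3 applies. It bounds the corresponding critical values by $\rho-K/2+C$, which is smaller than (3.5) for large $K$. By continuity of $T$ in $\tau$, a value slightly larger than $c$ is also rejected. Thus $L_W>c$. ∎

The same proof treats $R_W$ when $g^{(p)}\le c'<c$, with $|\mu|$ in place of $\mu$.

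We now show that the boundary cannot be improved for any of these local shapes $(a,\tau,\tau')$. Let $\theta=\theta(a,\tau)$ and $\theta'=\theta(a,\tau')$, where $\tau<\tau'$. Divide $(0,1)$ into $M$ equal intervals $I_1,\dots,I_M$. Let $f_0$ give probability $\delta=1/M$ to each of them, with rescaled conditional density $q_\theta$. Obtain $f_j$ by replacing $q_\theta$ with $q_{\theta'}$ on $I_j$.

Put $c=p!\,\tau M^p$. Under $f_0$ we have $g^{(p)}=c$ on each interval. Under $f_j$, the interval $I_j$ carries a feature whose strength is exactly (3.4).

**Theorem 4.** *For all $B',\gamma>0$ there is $K=K(p,B',\gamma)$ with the following property. Suppose that $\|\theta\|,\|\theta'\|\le B'$ and*
$$\mu\le\sqrt{2\log(1/\delta)}-K.$$
*Then every test of level $\alpha$ under $f_0$ has power at most $\alpha+\gamma$ against some $f_j$.*

*In particular, consider any procedure that reports intervals and, with probability at least $1-\alpha$ under $f_0$, reports none on which $g^{(p)}\le c$. For some $j$, it reports a subinterval of $I_j$ with probability at most $\alpha+\gamma$ under $f_j$.*

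**Proof.** We use a truncated second moment argument (see Ingster and Suslina, 2003). Let $Y_j=\prod_if_j(X_i)/f_0(X_i)$. The function $r=\log(q_{\theta'}/q_\theta)$ is bounded in terms of $p$ and $B'$. Hence
$$\int r^2q_{\theta'}\le C\int(e^{-r}-1+r)q_{\theta'}=C\,\mathrm{KL}(q_{\theta'}\|q_\theta).$$
Under $f_j$, therefore, $\log Y_j$ has mean $\mu^2/2$ and variance at most $C\mu^2$.

Put $t=(\mu+K/2)^2/2$ and $\tilde Y_j=Y_j1\{\log Y_j\le t\}$. By Chebyshev's inequality, $E_0\tilde Y_j=1-\varepsilon$ with $\varepsilon\le C/K^2$. Also $E_0\tilde Y_j^2\le e^t$. For $j\ne k$ the perturbations have disjoint supports, so
$$E_0\tilde Y_j\tilde Y_k\le\Big(\int f_jf_k/f_0\Big)^n=1.$$
It follows that
$$E_0\Big|\frac1M\sum_jY_j-1\Big|\le\varepsilon+\Big(\frac{e^t}M+2\varepsilon\Big)^{1/2}.$$
Since $\log M\ge(\mu+K)^2/2$, we have $e^t/M\le e^{-3K^2/8}$. The right side is thus at most $\gamma$ for large $K$, and the average power is at most $\alpha+\gamma$.

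For the last assertion, use the test that rejects when a reported interval lies inside one of the $I_j$. ∎

When $\theta=0$, the density $f_0$ is uniform. In that case the bound also applies to global tests of $g^{(p)}\le0$, which need not locate anything.

The boundary is explicit when $c=0$, $\delta\to0$ and the oscillation of $g$ on $I$ tends to zero. Then $\tau'\to0$, and $v$ tends to the squared norm of the monic Legendre polynomial on $(0,1)$, which is $(p!)^4/\{(2p)!(2p+1)!\}$. To first order, the boundary becomes
$$c'h^p=\Big\{\frac{\Gamma_p\log(1/\delta)}{n\delta}\Big\}^{1/2},\qquad\Gamma_p=\frac{2(2p)!(2p+1)!}{(p!)^2}.$$
The value $\Gamma_1=24$ is the constant of Dümbgen and Walther (2008). The constant for a failure of log-concavity is $\Gamma_2=1440$, and $\Gamma_3=201600$. When $n\delta$ is of order $\log n$, the oscillation at the boundary does not tend to zero, and the full divergence (3.4) is needed.

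Our last result concerns the boxes of Section 2.3.

**Theorem 5.** *Let $p=2$ and $d\ge1$.*

(i) *For every $n$ and every density $f$ on $\mathbb R^d$, with probability at least $1-\alpha$, there is no black box on which $f$ is log-concave.*

(ii) *Let $I=J_1\times\dots\times J_d$ be a bounded open box of probability $\delta$. Put $c=0$ and $h=|J_d|$, and define $\mu$ by (3.4), with $a$ the conditional mean of the rescaled last coordinate on $I$. Suppose that $g-c'x_d^2/2$ is convex in $x_d$ on $I$, and that $0<\tau'\le B$. Suppose also that, for each $l\le d$, the density of the first $l$ coordinates is positive and varies by a factor at most $e^B$ on $J_1\times\dots\times J_l$. If $\mu\ge\sqrt{2\log(1/\delta)}+K(d,B,\alpha,\gamma)$, then $I$ contains a black box with probability at least $1-\gamma$.*

(iii) *Theorem 4 with $\tau=0$ holds for procedures that report boxes on which $f$ is not log-concave. Here $I_1,\dots,I_M$ form a grid of congruent boxes in the unit cube, and $q_\theta$ and $q_{\theta'}$ act on the last coordinate.*

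**Proof.** (i) Fix the ranks defining $W$. Given its faces, the observations in $W$ are an independent sample from $F$ conditioned on $W$. Applying the distribution function of $f_W$ to their rescaled last coordinates gives uniform order statistics. Hence (3.3) holds with probability at least $1-\alpha$.

If $f$ is log-concave on $W$, then $f_W$ is log-concave, because marginals of log-concave densities are log-concave (Prékopa, 1973). Almost surely, an observation from a continuous univariate law has positive mass in each of its one-sided neighborhoods. Apply this to the two observations defining the last side of $W$. It shows that $f_W$ has mass arbitrarily near both $0$ and $1$, so a log-concave $f_W$ is positive on $(0,1)$. The proof of Theorem 2 now gives $L_W\le0$.

(ii) Take $\rho$ as in the proof of Theorem 3, and apply Lemma 4 successively to $J_1,\dots,J_d$, each time with error probability $\gamma/(2d)$. Let $V_l$ be the region retained after step $l$, with $V_0=\mathbb R^d$, and put $\delta_l=F(x_l\in J_l\mid V_{l-1})$. We show by induction that
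$$F(V_l\cap I)\ge(1-C/\rho)\delta,\qquad n_l\ge(1-C/\rho)nF(V_l).\tag{3.6}$$

At step $l$, the induction hypothesis gives $\delta_l\ge\delta/2$ and $n_{l-1}\delta_l\ge n\delta/2$, so Lemma 4 applies. Given $V_{l-1}$, the density of the $l$th coordinate varies by a factor at most $e^B$ on $J_l$. The selected side therefore has length at least $(1-C/\rho)|J_l|$. Since $f$ varies by a factor at most $e^B$ on $I$, the first inequality in (3.6) follows. The second follows from Lemma 4 and $\delta_l\ge F(V_l)/F(V_{l-1})$.

The final box $W=V_d$ lies in $I$, and its weight is at least $\rho^{-8d}\prod_l\delta_l\ge\delta\rho^{-8d}/2$. Integrals of log-convex functions are log-convex by Hölder's inequality, so $(\log f_W)''\ge2\tau_W(c')$. Moreover, $\log f_W$ has oscillation at most $B$, and its mean $a_W$ satisfies $|a_W-a|\le C/\rho$. These are the properties of $W$ used in the two steps of the proof of Theorem 3, which now apply unchanged.

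(iii) The likelihood ratios $Y_j$ have the same joint laws as in Theorem 4, and $f_0$ is log-concave on each $I_j$. ∎

Other directions can be examined by rotating the data and dividing $\alpha$ among the rotations. We do not claim an exact boundary when the direction is unknown.

## Appendix

We prove Lemma 3. Constants depend only on $p$, $b$ and $A$. It suffices to show that
$$\Pr(T_b^*(U)>t)\le Ct^{4p}e^{-t^2/2},\qquad1\le t\le A\sqrt N.\tag{A.3}$$
Indeed, at $t=\sqrt{2\log(1/\gamma)}+C_1$, the right side is at most $\gamma Ct^{4p}e^{-C_1t/2}$. This is at most $\gamma$ when $C_1$ is large. By increasing $C$, we may assume that $t$, and hence $N$, is large.

*Step 1: a regular event.* Let $\mathcal H$ be the compact set of polynomials of degree at most $p$ that are nonnegative on $[0,1]$ and have maximum one there. Choose $\eta>0$ such that $\int Hq_\theta\ge3\eta$ for all $H\in\mathcal H$ and $\|\theta\|\le b$. Put $\varepsilon=\min(\eta,1/2)/(p+1)$.

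For an integer $M\ge3$, let $\Omega$ be the event that each interval of length at most $1/M$ contains at most $\varepsilon N$ of the $U_i$. Every such interval lies in an interval $[i/M,(i+2)/M]$. Thus
$$\Pr(\Omega^c)\le M2^N(2/M)^{\varepsilon N}\le e^{-A^2N}\le e^{-t^2}$$
for a suitable fixed $M$ and all large $N$. Steps 2–4 take place on $\Omega$.

*Step 2: the parameters in (2.3) are bounded.* Let $y=y_\theta(u)$ with $u=U$, and suppose that $b(y,\theta_p)\le b$. Then $|\theta_p|\le b$. If $P=\sum_{j<p}\theta_jx^j$ has oscillation $\omega>0$ on $[0,1]$, put $H=(\max P-P)/\omega\in\mathcal H$.

The degree of $H$ is less than $p$, and the lower moments of $y$ are those of a parameter of norm at most $b$. Hence $N^{-1}\sum_iH(y_i)\ge3\eta$.

The polynomials in $\mathcal H$ are uniformly Lipschitz, so the length of $\{H\le\eta/2\}$ is bounded below. It follows that $\{H>\eta\}$ has $q_\theta$-probability at most $Ce^{-\eta\omega/2}$. This set consists of at most $p+1$ intervals. If its probability were at most $1/M$, we would obtain
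$$N^{-1}\sum_iH(y_i)\le\eta+(p+1)\varepsilon\le2\eta,$$
a contradiction. Thus $\omega$ is bounded, and all parameters in (2.3) belong to a fixed closed ball $\Theta$.

*Step 3: the sample moments stay in a compact set.* The densities $q_\theta$ with $\theta\in\Theta$ are uniformly bounded. For $H\in\mathcal H$, the set $\{H\le\eta'\}$ consists of at most $p+1$ intervals. By Lagrange interpolation, each has length at most $C(\eta')^{1/p}$. For a small fixed $\eta'$, each therefore has $q_\theta$-probability at most $1/M$. Hence $H>\eta'$ at no fewer than half the entries of $y_\theta(U)$.

Let $\hat m(\theta)$ be the sample moments of $y_\theta(U)$. For $H=\sum_jH_jx^j$, put $\ell_m(H)=H_0+\sum_{j\ge1}H_jm_j$. For a suitable $\eta''>0$ and all $\theta\in\Theta$, both $\hat m(\theta)$ and $m(\theta)$ belong to
$$\mathcal K=\{m:\ell_m(H)\ge\eta''\text{ for all }H\in\mathcal H\}.$$
This set is closed and convex. At any point outside $\mathcal M$, a separating hyperplane gives $H\in\mathcal H$ with $\ell_m(H)\le0$. So $\mathcal K$ is a compact subset of $\mathcal M$.

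*Step 4: reduction to finitely many parameters.* Let $\beta_N$ be the uniform empirical process of $U$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that $\Pr(\|\beta_N\|_\infty>t)\le2e^{-2t^2}$. Assume from now on that $\|\beta_N\|_\infty\le t$.

The vector $Z(\theta)=\sqrt N\{\hat m(\theta)-m(\theta)\}$ has coordinates
$$Z_j(\theta)=-\int_0^1\beta_N(u)\,\partial_u\{G_\theta^{-1}(u)^j\}\,du.$$
Since $G_\theta^{-1}(u)$ is smooth on $\Theta\times[0,1]$, both $Z$ and its gradient are bounded by $Ct$.

For $m=m(\theta(a,s))$, put $\Phi(m,\tau)=D(a,s,\tau)$. This function is smooth, and $\Phi(m(\theta),\theta_p)=0$. Therefore
$$T(y_\theta(U),\theta_p)=Z(\theta)\cdot\int_0^1\nabla_m\Phi\big(m(\theta)+rZ(\theta)/\sqrt N,\ \theta_p\big)\,dr.$$
The first argument of $\Phi$ stays in $\mathcal K$, and $t/\sqrt N\le A$. Hence the right side is $Ct$-Lipschitz in $\theta$.

Fix a $t^{-2}$-net of $\Theta$ with at most $Ct^{2p}$ points. If $T_b^*(U)>t$, then some point $\theta$ of the net satisfies
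$$\hat m(\theta)\in\mathcal K,\qquad\|\hat m(\theta)-m(\theta)\|\le\frac{Ct}{\sqrt N},\qquad\sqrt N\,|\Phi(\hat m(\theta),\theta_p)|\ge t-\frac Ct.\tag{A.4}$$

*Step 5: a bound for one parameter.* For fixed $\theta$, the vector $\hat m(\theta)$ is the mean of $N$ independent copies of $(X,\dots,X^p)$, where $X$ has density $q_\theta$. Its Cramér transform $\mathcal I_\theta$ satisfies, at $m=m(\theta(a,s))$,
$$\mathcal I_\theta(m)=\mathrm{KL}(q_{\theta(a,s)}\|q_\theta)\ge\mathrm{KL}(q_{\theta(a,s)}\|q_{\theta(a,\theta_p)})=\tfrac12\Phi(m,\theta_p)^2.$$
The inequality holds because $\theta(a,\theta_p)$ minimizes this divergence among parameters with last coordinate $\theta_p$. For any compact convex set $E$, the exponential Markov inequality and the minimax theorem give
$$\Pr(\hat m(\theta)\in E)\le\exp\Big(-N\min_E\mathcal I_\theta\Big).$$

Cover the set of moment vectors allowed by (A.4) with at most $Ct^{2p}$ closed cubes of side $1/(t\sqrt N)$, each meeting that set. Intersect the cubes with $\mathcal K$. Since $\Phi$ is Lipschitz on $\mathcal K$, we have $\sqrt N|\Phi|\ge t-C/t$ throughout each intersection. Each intersection therefore has probability at most $Ce^{-t^2/2}$.

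Summing over the cubes and the net, and adding the probabilities of the two excluded events, proves (A.3). ∎

## References

Barndorff-Nielsen, O., 1978. Information and Exponential Families in Statistical Theory. Wiley, Chichester.

Chan, K.C.G., Ling, H.K., Tang, C.-F., Yam, S.C.P., 2022. Likelihood-based spacings goodness-of-fit statistics for univariate shape-constrained densities. arXiv:2211.13272.

Chaudhuri, P., Marron, J.S., 1999. SiZer for exploration of structures in curves. J. Amer. Statist. Assoc. 94, 807–823.

Chaudhuri, P., Marron, J.S., 2000. Scale space view of curve estimation. Ann. Statist. 28, 408–428.

Chen, Y., Samworth, R.J., 2013. Smoothed log-concave maximum likelihood estimation with applications. Statist. Sinica 23, 1373–1398.

Cule, M., Samworth, R., Stewart, M., 2010. Maximum likelihood estimation of a multi-dimensional log-concave density. J. R. Stat. Soc. Ser. B 72, 545–607.

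Dümbgen, L., Spokoiny, V.G., 2001. Multiscale testing of qualitative hypotheses. Ann. Statist. 29, 124–152.

Dümbgen, L., Walther, G., 2008. Multiscale inference about a density. Ann. Statist. 36, 1758–1785.

Dunn, R., Gangrade, A., Wasserman, L., Ramdas, A., 2021. Universal inference meets random projections: a scalable test for log-concavity. arXiv:2111.09254.

Engen, S., Lillegård, M., 1997. Stochastic simulations conditioned on sufficient statistics. Biometrika 84, 235–240.

Gangrade, A., Rinaldo, A., Ramdas, A., 2023. A sequential test for log-concavity. arXiv:2301.03542.

Hjort, N.L., Jones, M.C., 1996. Locally parametric nonparametric density estimation. Ann. Statist. 24, 1619–1647.

Huh, J., Park, C., 2015. Theoretical investigation of an exploratory approach for log-density in scale-space. Statist. Probab. Lett. 107, 272–279.

Ingster, Yu.I., Suslina, I.A., 2003. Nonparametric Goodness-of-Fit Testing Under Gaussian Models. Springer, New York.

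Karlin, S., Studden, W.J., 1966. Tchebycheff Systems: With Applications in Analysis and Statistics. Interscience, New York.

Lindqvist, B.H., Taraldsen, G., 2005. Monte Carlo conditioning on a sufficient statistic. Biometrika 92, 451–464.

Loader, C.R., 1996. Local likelihood density estimation. Ann. Statist. 24, 1602–1618.

Massart, P., 1990. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. Ann. Probab. 18, 1269–1283.

Prékopa, A., 1973. On logarithmic concave measures and functions. Acta Sci. Math. (Szeged) 34, 335–343.

Rivera, C., Walther, G., 2013. Optimal detection of a jump in the intensity of a Poisson process or in a density with likelihood ratio statistics. Scand. J. Stat. 40, 752–769.

Schmidt-Hieber, J., Munk, A., Dümbgen, L., 2013. Multiscale methods for shape constraints in deconvolution: confidence statements for qualitative features. Ann. Statist. 41, 1299–1328.

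Walther, G., 2002. Detecting the presence of mixing with multiscale maximum likelihood. J. Amer. Statist. Assoc. 97, 508–513.

Walther, G., 2010. Optimal and fast detection of spatial clusters with scan statistics. Ann. Statist. 38, 1010–1033.

Walther, G., Perry, A., 2022. Calibrating the scan statistic: finite sample performance versus asymptotics. J. R. Stat. Soc. Ser. B 84, 1608–1639.
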